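# A short proof of asymptotic normality for the local polynomial pair correlation estimator under mixing or sufficient replication

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu et al. (2020) state a central limit theorem for a local polynomial estimator of the isotropic pair correlation function of replicated inhomogeneous point processes. We give a short, self-contained proof with the same variance, bias order and bandwidth range. We use their regularity conditions, reading one integral as an integral over lags. The proof covers any number $m\ge2$ of replicates under their mixing and moment conditions. Without mixing, it covers $m\to\infty$ in windows that are fixed or grow slowly enough. The only central limit theorem it uses is Lyapunov's. The published statement also allows $m\to\infty$ with arbitrary windows and no mixing. We show that it is false in that generality, and that for $m\to\infty$ it holds exactly when a Lindeberg condition does.

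**MSC2020 subject classifications:** Primary 62M30, 62G20; secondary 60F05, 60G55.

**Keywords and phrases:** Bernstein blocks, central limit theorem, local polynomial estimator, pair correlation function, replicated point patterns.

## 1. Introduction

The pair correlation function (PCF) describes clustering and inhibition in a point pattern as a function of distance. Its usual estimators require an estimate of the intensity. Xu et al. (2020) avoid this when independent replicates are available, by comparing pairs of points within a replicate with pairs from different replicates. Their main result, Theorem 3.1, gives the normal limit of the resulting local polynomial estimator. We call it *the published theorem*.

Normal limits for kernel estimators of product densities were obtained for Poisson cluster processes by Heinrich (1988) and for Brillinger-mixing processes by Heinrich and Klein (2014). Florakis et al. (2026) treat polynomial fits at the origin for Neyman–Scott processes. These results concern one stationary pattern. Biscio and Waagepetersen (2019) give a general central limit theorem for $\alpha$-mixing point processes. Closest to our method are the block arguments of Guan et al. (2006) and Yang and Guan (2024), which descend from Bernstein (1927) and Rosenblatt (1956). The only proof of the published theorem that we know of is the original one. It passes through five lemmas, on bias, consistency, variances, multivariate normality and linearization, whose proofs are deferred to a supplement. Our comparison is with the outline in Appendix C of that article.

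Our contribution is a shorter route, based on three observations.

1. One deterministic lemma, applied to the expected and to the observed estimating equation, gives existence of the estimator, its bias and its linearization.
2. One variance formula, valid for general weights, gives the asymptotic variance and controls the random terms that we discard.
3. A crude moment bound that ignores all cancellation is enough for Lyapunov's condition on blocks. The published moment assumption is exactly what this bound requires, so no limit theorem for dependent variables and no cumulant estimate is needed.

The tools are classical. The centering at the root of the expected equation comes from Xu et al. (2020), who also use the projection of Hoeffding (1948) for variance estimation.

We do not prove the published theorem in every case it names, because one case is false: the number of replicates and the window both grow, no mixing is assumed, and the window grows too fast. Theorem 3.1 below covers both scenarios in the introduction of Xu et al. (2020), namely a fixed window with many replicates and an expanding window under mixing. It also covers joint growth, provided that mixing holds or the window grows slowly enough. Theorem 3.2 settles the remaining case by a necessary and sufficient condition and a counterexample.

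## 2. Methodology

Let $X_1,\dots,X_m$, $m\ge2$, be independent copies of a point process $X$ on $\mathbb R^d$, observed in a bounded Borel set $D=D_n$. The law of $X$ is fixed, while $m$, $D$ and the bandwidth $h$ may depend on $n$. Write $\lambda$ for the intensity, $\lambda^{(k)}$ for the $k$th joint intensity, and $g^{(k)}(x_1,\dots,x_k)=\lambda^{(k)}(x_1,\dots,x_k)/\prod_l\lambda(x_l)$. We assume that $g^{(2)}(x,y)=g(\|x-y\|)$ and that $g^{(4)}$ is translation invariant.

### 2.1. Pair sums

Fix a lag $r\ge0$, a degree $p\ge0$ and a kernel $K$. Put

$$t=t(x,y)=\frac{\|x-y\|-r}{h},\qquad \kappa=h(r+h)^{d-1},\qquad N=m|D|\kappa .$$

For symmetric functions $\varphi,\psi$ on $D^2$, define

$$S_{ij}(\varphi)=\sum_{\substack{x\in X_i\cap D,\ y\in X_j\cap D\\ x\ne y}}\varphi(x,y),\qquad
T(\varphi,\psi)=\sum_{i=1}^mS_{ii}(\varphi)-\frac1{m-1}\sum_{i\ne j}S_{ij}(\psi).$$

Functions of $t$ are regarded as functions on $D^2$. We call $\varphi$ *admissible on* $B\subset D$ if it is symmetric and

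$$|\varphi(x,y)|\le C\,|K(t(x,y))|\,1_B(x)1_B(y).$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $B$.

### 2.2. Local polynomial estimator

Let $a(t)=(1,t,\dots,t^p)^\top$. After rescaling the coefficients by $\beta_l=h^l\theta_l$, the estimating equation (2.4) of Xu et al. (2020) reads, coordinatewise,

$$T\big(Ka,\ Ka\,e^{\beta^\top a}\big)=0. \tag{2.1}$$

The estimator is $\hat g_h(r)=\exp(\hat\beta_0)$, where $\hat\beta$ solves (2.1). We show below that, with probability tending to one, there is exactly one root in a fixed small neighbourhood of $(\log g(r),0,\dots,0)^\top$, and we take that root. If $K\ge0$, it is the only root.

## 3. Asymptotic properties

### 3.1. Conditions and main result

For $k=1,2$, let

$$Q^{(k)}=\frac1{|D|h}\iint_{D^2}K(t)^k\,a(t)a(t)^\top\lambda(x)\lambda(y)\,dx\,dy,\qquad Q_k=(r+h)^{1-d}Q^{(k)} .$$

With $\mathbf e=(1,0,\dots,0)^\top$, set

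$$\sigma^2=\frac{2g(r)\{m-1+g(r)\}}{m-1}\ \mathbf e^\top[Q^{(1)}]^{-1}Q^{(2)}[Q^{(1)}]^{-1}\mathbf e .$$

We keep the original labels for the conditions. The original C3(b) is not needed.

**[C1]** $\lambda\le C$ on $D_n$.

**[C2]** (a) $c\le g\le C$. (b) The first $p+1$ derivatives of $f=\log g$ are bounded. (c) $\int_0^\infty|g(s)-1|\,ds<\infty$.

**[C3]** (a) $g^{(k)}\le C$ on $D_n^k$ for $3\le k\le6$. (c) For all $u,u'\in\mathbb R^d$ and $z\in D_n$,
$$\int_{D_n-z}\big|g^{(4)}(0,u,w,w+u')-g(\|u\|)g(\|u'\|)\big|\,dw\le C .$$

**[C4]** $K$ is bounded, vanishes outside $[-1,1]$ and has integral one. It may take negative values.

**[C5]** $h\to0$, $N\to\infty$, and the eigenvalues of $Q_1$ and $Q_2$ are at least $c$.

Let $\alpha_X(s;u,\infty)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over $A_l\in\sigma(X\cap E_l)$, where $|E_1|\le u$ and the sets $E_1,E_2$ are at distance at least $s$ in the maximum norm.

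**[N1]** Either (a) $m\to\infty$, or (b) $\alpha_X(s;h^{-1},\infty)\le Cs^{-d-\varepsilon}$ for some $\varepsilon>0$ and all $s>0$.

**[N2]** For some $\delta>2d/\varepsilon$, $g^{(k)}\le C$ on $D_n^k$ for $2\le k\le2(2+\lceil\delta\rceil)$.

**Remark 3.1.** Three readings of the published conditions are made explicit here.

- The integral in C3(c) is printed over $D_n$. Since $w$ is a lag, we let it run over lags from a point of $D_n$. This changes nothing for windows increasing to $\mathbb R^d$, or for $D_n=[0,L_n]$ (exchange the two pairs). If $|D_n|$ is bounded, C3(a) can replace C3(c) in the proofs.
- We take $K$ to be bounded. Remark A.1 shows that square integrability suffices for Theorem 3.1.
- The constant in N1(b) does not depend on $h$. As $h\to0$ and $\alpha_X$ increases with $u$, it follows that
$$\alpha_X(s;u,\infty)\le Cs^{-d-\varepsilon}\quad\text{for all }u<\infty. \tag{3.1}$$

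The published theorem assumes C1–C5, N1 and N2. We keep N1(b) and replace N1(a) by the following condition.

**[M]** $m\to\infty$, and $(|D_n|\kappa)^q=o(m^{q-2})$ for some integer $q\ge3$ such that $g^{(k)}\le C$ on $D_n^k$ for $k\le2q$.

By C3(a), one may always take $q=3$. In particular, M holds whenever $m\to\infty$ and $|D_n|\kappa$ is bounded, as it is for a fixed window.

**Theorem 3.1.** *Assume C1–C5, and either N1(b) with N2, or M. Then there are deterministic numbers $b_{n,h}=O(h^{p+1})$ such that*

$$\frac{\sqrt{m|D_n|h}\,\{\hat g_h(r)-g(r)+b_{n,h}\}}{\sigma}\xrightarrow{\mathcal D}N(0,1). \tag{3.2}$$

The theorem follows from two lemmas. Put $\bar\sigma^2=(r+h)^{d-1}\sigma^2$, and let $\varphi^*=K\,\mathbf e^\top Q_1^{-1}a$ be the equivalent kernel (Fan and Gijbels, 1996).

**Lemma 3.1.** *Under C1–C5, there are deterministic $b_{n,h}=O(h^{p+1})$ and an admissible $\psi^*$ such that $T^*=T(\varphi^*,\psi^*)$ has mean zero and*

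$$\hat g_h(r)-g(r)+b_{n,h}=T^*/N+o_p(N^{-1/2}),\qquad \operatorname{Var}T^*=N\{\bar\sigma^2+o(1)\},\qquad c\le\bar\sigma^2\le C .$$

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $\varphi,\psi$ be admissible on $D$ and suppose that $T=T(\varphi,\psi)$ has variance at least $cN$. Then $(T-ET)/\sqrt{\operatorname{Var}T}\xrightarrow{\mathcal D}N(0,1)$.*

Both are proved in Appendix A. Since $\sqrt{m|D|h}/\sigma=\sqrt N/\bar\sigma$, the left side of (3.2) equals $T^*/\sqrt{\operatorname{Var}T^*}+o_p(1)$, and Theorem 3.1 follows.

### 3.2. Is replication alone enough?

When $m\to\infty$, the leading term is a sum of independent, identically distributed variables. Their common law changes with $n$, however, so normality is not automatic.

**Theorem 3.2.** *(i) Assume C1–C5 and $m\to\infty$, and let $Y=S_{11}(\varphi^*)-ES_{11}(\varphi^*)$. Then (3.2) holds for some deterministic $b_{n,h}$ if and only if*

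$$\frac mN\,E\big[Y^21\{Y^2>\tau N\}\big]\to0\quad\text{for every }\tau>0. \tag{3.3}$$

*In that case one may take $b_{n,h}=O(h^{p+1})$.*

*(ii) Let $d=1$, $r=p=0$, and let $K$ be the uniform kernel. There is a point process with $\lambda\equiv1$, $g^{(k)}\equiv1$ for $k\le5$ and $g^{(k)}\le2^k$ for all $k$, together with windows $D_n=[0,L_n]$ and bandwidths satisfying $|D_n|h\to\infty$, with the following property. If $m\to\infty$ and $m=o(|D_n|h)$, then C1–C5, N1(a) and N2 hold, but (3.2) fails for every deterministic $b_{n,h}$.*

The proof is in Appendix B. The example satisfies every published condition as printed, including C3(b), because all the integrands in C2(c) and C3 vanish.

## 4. Discussion

Condition M cannot be weakened much in general. If every $g^{(k)}$ is bounded, it allows $|D_n|\kappa=O(m^{1-\tau})$ for any $\tau>0$, whereas Theorem 3.2(ii) shows that normality can fail once $|D_n|\kappa/m\to\infty$. Under N1(b) and N2, no relation between $m$ and the window is needed beyond C5, and the shape of the window plays no role in the block construction.

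We have not treated the orthogonal series estimator of Xu et al. (2020). Its number of parameters grows, so the constants in Lemma A.3 below would not stay bounded.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

We assume C1–C5 and take $n$ so large that $\kappa\le1$. The shell $\{u:|\,\|u\|-r|\le h\}$ has volume at most $C\kappa$. In polar coordinates, $\chi(u)=|K((\|u\|-r)/h)|$ satisfies

$$\int(\chi+\chi^2)\,du\le C\kappa. \tag{A.1}$$

### A.1. The variance of a pair sum

The first lemma is needed only because C2(c) has no factor $s^{d-1}$. For $d=1$ it is C2(c) itself.

**Lemma A.1.** *$\int_{D_n-z}|g(\|w\|)-1|\,dw\le C$ for all $z\in D_n$.*

*Proof.* This is clear if $|D_n|$ is bounded. Otherwise, let $A=D_n-z$ and $A'=D_{n'}-z'$ with $z'\in D_{n'}$. Write $G(w)=g(\|w\|)^2$ and $F(u,w)=g^{(4)}(0,u,w,w+u)$. Then

$$|g(\|w\|)-1|\le|G(w)-1|\le|G(w)-F(u,w)|+|F(u,w)-G(u)|+|G(u)-1| .$$

Integrate over $w\in A$ and average over $u\in A'$. Since $F(u,w)=F(w,u)$, C3(c) bounds the first two contributions by $C|A|/|A'|$ and $C$. By C2, $g-1$ is Lipschitz and integrable on $[0,\infty)$, so $G(u)\to1$ as $\|u\|\to\infty$. Letting $|A'|\to\infty$ removes the first and third contributions. □

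**Lemma A.2.** *If $\varphi,\psi$ are admissible on $B\subset D$, then*

$$\operatorname{Var}T(\varphi,\psi)=2m\iint\Big\{\varphi^2g+\frac{\psi^2}{m-1}\Big\}\lambda(x)\lambda(y)\,dx\,dy+O(m|B|\kappa^{3/2}),$$

*where $g=g(\|x-y\|)$. In particular, the variance is $O(m|B|\kappa)$.*

*Proof.* Two pairs of points share two, one or no points. Therefore

$$\begin{aligned}\operatorname{Var}S_{11}(\varphi)={}&2\int\varphi^2\lambda^{(2)}+4\int\varphi(x,y)\varphi(x,y')\lambda^{(3)}(x,y,y')\\&+\int\varphi(x,y)\varphi(x',y')\{\lambda^{(4)}(x,y,x',y')-\lambda^{(2)}(x,y)\lambda^{(2)}(x',y')\}.\end{aligned}$$

The second term is $O(|B|\kappa^2)$ by (A.1). So is the third: fix $x$ and the lags $y-x$ and $y'-x'$, integrate over $w=x'-x$ using C3(c), and then apply (A.1) to the two lags.

For the cross terms, let $\bar X_i(dx)=X_i(dx)-\lambda(x)dx$. Its covariance measure is

$$\Gamma(dx,dx')=\lambda(x)\,dx\,\delta_x(dx')+\lambda(x)\lambda(x')\{g(\|x-x'\|)-1\}\,dx\,dx' .$$

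For $i\ne j$ we have $S_{ij}(\psi)-ES_{ij}(\psi)=P_i+P_j+R_{ij}$, where

$$P_i=\int\Big\{\int\psi(x,y)\lambda(y)\,dy\Big\}\bar X_i(dx),\qquad R_{ij}=\iint\psi(x,y)\,\bar X_i(dx)\bar X_j(dy).$$

The function in braces is $O(\kappa)1_B(x)$, so $EP_i^2=O(|B|\kappa^2)$ by Lemma A.1. Also

$$ER_{12}^2=\int\psi(x,y)\psi(x',y')\,\Gamma(dx,dx')\Gamma(dy,dy')=\iint\psi^2\lambda(x)\lambda(y)\,dx\,dy+O(|B|\kappa^2).$$

The leading term comes from the two diagonal parts. Terms with one diagonal part are bounded by (A.1). In the term with none, bound $|g(\|y-y'\|)-1|$ by a constant, integrate out $y,y'$ by (A.1), and apply Lemma A.1 to $x,x'$.

Finally,

$$T-ET=\Big[\sum_i\{S_{ii}(\varphi)-ES_{ii}(\varphi)\}-\frac2{m-1}\sum_{i<j}R_{ij}\Big]-2\sum_iP_i .$$

Since $E(R_{ij}\mid X_l)=0$ for every $l$, the summands in the bracket are uncorrelated. The bracket thus has variance

$$m\operatorname{Var}S_{11}(\varphi)+\frac{2m}{m-1}ER_{12}^2=O(m|B|\kappa).$$

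The last sum has variance $O(m|B|\kappa^2)$, and the Cauchy–Schwarz inequality finishes the proof. □

### A.2. Solving the estimating equation

For a signed measure $\nu$ on $[-1,1]$, write $\nu(F)=\int F\,d\nu$. The next lemma is a quantitative inverse function theorem.

**Lemma A.3.** *Suppose that $H=\nu(aa^\top)$ is invertible, and that $\|H^{-1}\|$ and the total variation of $\nu$ are at most $A$. There are $c_1,c_2,C>0$, depending only on $A$ and $p$, such that for $\|y\|\le c_1$ the equation*

$$\nu\big(a\{e^{\Delta^\top a}-1\}\big)=y$$

*has exactly one solution with $\|\Delta\|\le c_2$. It satisfies $\|\Delta-H^{-1}y\|\le C\|y\|^2$. If $\nu\ge0$, there is no other solution.*

*Proof.* Rewrite the equation as

$$\Delta=H^{-1}y-H^{-1}\nu\big(a\{e^{\Delta^\top a}-1-\Delta^\top a\}\big).$$

The last term is $O(\|\Delta\|^2)$ and has derivative $O(\|\Delta\|)$. For small $c_2$ and $c_1=c_2/(2A)$, the right side therefore maps the ball of radius $c_2$ into itself with Lipschitz constant $1/2$. Its fixed point satisfies $\|\Delta\|\le2A\|y\|$, which gives the bound. If $\nu\ge0$, the left side of the original equation is the gradient of a strictly convex function, and so is injective. □

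*Proof of Lemma 3.1.* Define signed measures on $[-1,1]$ by

$$\hat\mu(F)=\frac1N\sum_iS_{ii}(KF),\qquad\hat\nu(F)=\frac1{N(m-1)}\sum_{i\ne j}S_{ij}(KF),\qquad\nu(F)=E\hat\nu(F).$$

Equation (2.1) says that $\hat\mu(a)=\hat\nu(ae^{\beta^\top a})$. The measure $\nu$ has bounded total variation by (A.1) and is carried by $\{t:r+ht\ge0\}$. Moreover, $\nu(aa^\top)=Q_1$ and $E\hat\mu(F)=\nu(g_hF)$, where $g_h(t)=g(r+ht)$.

*The expected equation.* Let $\beta_l^\circ=h^lf^{(l)}(r)/l!$ and $\gamma^\circ=e^{\beta^{\circ\top}a}$. Taylor's theorem gives, uniformly,

$$g_h-\gamma^\circ=O(h^{p+1}),\qquad\gamma^\circ=g(r)+O(h).$$

Apply Lemma A.3 to the measure $\gamma^\circ\nu$, for which $H=g(r)Q_1+O(h)$, with $y=\nu(a\{g_h-\gamma^\circ\})$. This yields $\beta^*=\beta^\circ+O(h^{p+1})$ such that $\gamma=e^{\beta^{*\top}a}$ satisfies $\nu(a\gamma)=\nu(ag_h)$. Put

$$b_{n,h}=g(r)-e^{\beta_0^*}=O(h^{p+1}).$$

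*The observed equation.* With $\Delta=\beta-\beta^*$, equation (2.1) becomes

$$\hat\nu\big(\gamma a\{e^{\Delta^\top a}-1\}\big)=U,\qquad U=\hat\mu(a)-\hat\nu(\gamma a)=T(Ka,\gamma Ka)/N .$$

Here $EU=0$ by the choice of $\beta^*$. Lemma A.2 gives

$$U=O_p(N^{-1/2}),\qquad\hat\nu(\gamma aa^\top)=g(r)Q_1+o_p(1).$$

Applied with $|K|$ in place of $K$, it also bounds the total variation of $\hat\nu$ by a constant with probability tending to one. Lemma A.3, applied to $\gamma\hat\nu$, now gives the root described in Section 2.2, and

$$\hat\beta-\beta^*=g(r)^{-1}Q_1^{-1}U+o_p(N^{-1/2}).$$

Exponentiating the first coordinate,

$$\hat g_h(r)-e^{\beta_0^*}=\mathbf e^\top Q_1^{-1}U+o_p(N^{-1/2})=T(\varphi^*,\gamma\varphi^*)/N+o_p(N^{-1/2}).$$

*The variance.* Take $\psi^*=\gamma\varphi^*$. Both $g_h$ and $\gamma$ equal $g(r)+O(h)$, and

$$m\iint(\varphi^*)^2\lambda(x)\lambda(y)\,dx\,dy=N\,\mathbf e^\top Q_1^{-1}Q_2Q_1^{-1}\mathbf e .$$

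Lemma A.2 therefore gives $\operatorname{Var}T^*=N\{\bar\sigma^2+o(1)\}$. The eigenvalues of $Q_1$ and $Q_2$ lie in $[c,C]$ by C5 and (A.1), so $c\le\bar\sigma^2\le C$. □

### A.3. Normality of pair sums

**Lemma A.4.** *Let $q\ge1$ be an integer with $g^{(k)}\le C$ on $D^k$ for $k\le2q$. If $\varphi$ is admissible on $B$ and $v=\kappa|B|$, then $E|S_{ij}(\varphi)|^q\le C(v+v^q)$ for all $i,j$.*

*Proof.* Bound $|\varphi|$ by $C1\{|t|\le1\}1_{B^2}$, expand the power, and group the $q$-tuples of pairs according to which points coincide. Each of the finitely many patterns is a loopless multigraph with $q$ edges, at most $2q$ vertices and no isolated vertex. Its expected contribution is an integral against a bounded joint intensity.

In each component, retain only the constraints on a spanning tree and integrate out the leaves one at a time. Each edge of the tree contributes at most $C\kappa$, and the last vertex contributes $|B|$. As $\kappa\le1$, a component contributes at most $Cv$. There are between $1$ and $q$ components. □

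*Proof of Lemma 3.2.* By passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$. In the second case, Lemma A.2 gives $\operatorname{Var}T(0,\psi)=o(N)$, so we may and do take $\psi=0$.

Suppose first that M holds, and put $v=\kappa|D|=N/m$. Then $T$ is a sum of $m$ independent terms. By Lemma A.4, its Lyapunov ratio of order $q$ is at most a constant times

$$\frac{m(v+v^q)}{N^{q/2}}=N^{1-q/2}+\Big(\frac{v^q}{m^{q-2}}\Big)^{1/2}\to0,$$

which proves the claim.

Now suppose that N1(b) and N2 hold. Set

$$q=2+\lceil\delta\rceil,\qquad M=N^{d/(2d+\varepsilon)},\qquad\ell^d=M/\kappa,\qquad s^d=M/\sqrt\kappa .$$

Then $s\to\infty$ and $s/\ell\to0$.

*Step 1: blocks.* Place a cube of side $\ell-s$ at each point of a shifted lattice $\ell\mathbb Z^d+z$. Averaging over $z$ shows that, for some shift, the cubes cover at least a fraction $(1-s/\ell)^d$ of $D$. List their nonempty intersections with $D$ and merge consecutive ones, closing a group as soon as its volume reaches $\ell^d$. We obtain sets $B_1,\dots,B_J\subset D$, at mutual distance at least $s$, with

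$$|B_j|\le2\ell^d,\qquad J-1\le|D|/\ell^d,\qquad\Big|D\setminus\bigcup_jB_j\Big|=o(|D|).$$

Let $T_j=T(\varphi1_{B_j^2},\psi1_{B_j^2})$. Once $s>r+h$, any pair with $|t|\le1$ outside $\bigcup_jB_j^2$ has a point in $D\setminus\bigcup_jB_j$. By (A.1), such pairs contribute $o(N)$ to the leading term in Lemma A.2. That term is additive over disjoint sets of pairs, and the errors for the blocks sum to $O(N\sqrt\kappa)$. Hence

$$\operatorname{Var}\Big(T-\sum_jT_j\Big)=o(N),\qquad\sum_j\operatorname{Var}T_j=\operatorname{Var}T+o(N). \tag{A.2}$$

*Step 2: independence.* We use the inequality of Ibragimov (1962): real variables bounded by one, measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$, have covariance at most $4\alpha$ in absolute value. For complex variables this gives $16\alpha$.

Let $\alpha=\alpha_X(s;2\ell^d,\infty)$ and $E_j=\bigcup_{l>j}B_l$. Let $F$ and $G$, of modulus at most one, be functions of $(X_i\cap B_j)_{i\le m}$ and $(X_i\cap E_j)_{i\le m}$, respectively. Replace the patterns $X_i\cap E_j$ by independent copies, one $i$ at a time. Conditioning on the variables with other indices shows that each replacement changes $E(FG)$ by at most $16\alpha$. Thus $|E(FG)-EF\,EG|\le16m\alpha$ (compare Bradley, 2007).

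Iterating over $j$, as in Volkonskii and Rozanov (1959), and using (3.1), we obtain for all real $\omega$

$$\Big|E\prod_je^{\mathrm i\omega T_j}-\prod_jEe^{\mathrm i\omega T_j}\Big|\le16m(J-1)\alpha\le C\,\frac NM\Big(\frac{\sqrt\kappa}M\Big)^{1+\varepsilon/d}=C\kappa^{(d+\varepsilon)/(2d)}\to0 .$$

We may therefore treat the $T_j$ as independent.

*Step 3: Lyapunov's condition.* If $m$ is constant, take the centered $T_j$ as summands. If $m\to\infty$, split each of them further into its $m$ independent terms $S_{ii}(\varphi1_{B_j^2})$, centered. Since $v_j=\kappa|B_j|\le2M$, Lemma A.4 bounds the $q$th absolute moment of a summand from block $j$ by $Cv_jM^{q-1}$. In both cases, by (A.2), the Lyapunov ratio is at most

$$\frac{Cm\sum_jv_jM^{q-1}}{N^{q/2}}\le\frac{CM^{q-1}}{N^{q/2-1}} .$$

This tends to zero if $(q-1)d/(2d+\varepsilon)<q/2-1$. That inequality is equivalent to $q-2>2d/\varepsilon$, which holds by N2. Lyapunov's theorem and (A.2) complete the proof. □

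**Remark A.1.** If $K$ is only square integrable, (A.1) still holds, and the proofs of Lemmas A.2 and 3.1 are unchanged. In Lemma 3.2, first set $\varphi$ and $\psi$ to zero where $|K(t)|>A_n$. If $A_n\to\infty$, the removed part has variance $o(N)$ by Lemma A.2. The bounds on the Lyapunov ratios acquire a factor $A_n^q$, which is harmless if $A_n$ grows slowly enough.

## Appendix B: Proof of Theorem 3.2

*Proof of (i).* Let $W_n$ be the standardized version of $\sum_iS_{ii}(\varphi^*)$, whose variance is of order $N$. By Lemmas 3.1 and A.2, for any deterministic choice of $b_{n,h}$, the left side of (3.2) equals $W_n+c_n+o_p(1)$ with deterministic $c_n$. For the choice in Lemma 3.1, $c_n=0$.

Suppose that $W_n+c_n\xrightarrow{\mathcal D}N(0,1)$. Then $c_n$ is bounded, by tightness. Since $EW_n^2=1$, the means converge, and so $c_n\to0$. Thus (3.2) holds for some centering exactly when $W_n\xrightarrow{\mathcal D}N(0,1)$. Each summand carries a share $1/m\to0$ of the variance, so the Lindeberg–Feller theorem shows that this is equivalent to (3.3). □

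*Proof of (ii).* We combine two known ideas: modifying a Poisson process cell by cell while keeping its low-order moments (Baddeley and Silverman, 1984), and the failure of the central limit theorem under pairwise independence (Janson, 1988; Bradley and Pruss, 2009).

*One cell.* Let $h=2^{-n}$, and let $\Pi$ be a unit Poisson process on an interval of length $\ell=1/(2h)$. Join the ends of the interval to form a circle, and let $Z$ count the unordered pairs at circular distance at most $h$. Define

$$\eta(\Pi)=1\{Z\ge1\}-P(Z\ge1\mid\#\Pi).$$

Then $|\eta|\le1$, $E(\eta\mid\#\Pi)=0$, and $\eta$ is rotation invariant. The variable

$$\zeta=E(Z\mid\#\Pi)=\frac{\#\Pi(\#\Pi-1)}{2\ell^2}$$

tends to $1/2$ in $L^2$. Markov's inequality gives $E(\eta Z)\ge E(\zeta-\zeta^2)\to1/4$. Let $Z'$ count the pairs at ordinary distance at most $h$. Then $E|Z-Z'|=h^2/2$, so for large $n$

$$\omega_n:=E(\eta Z')\ge1/5 .$$

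For a sign $\xi=\pm1$, consider the law with density $1+\xi\eta$ with respect to the law of $\Pi$. The Mecke formula (Last and Penrose, 2017, Chapter 4) states that

$$E\sum^{\ne}_{x_1,\dots,x_k\in\Pi}F(x_1,\dots,x_k,\Pi)=\int EF(x_1,\dots,x_k,\Pi\cup\{x_1,\dots,x_k\})\,dx_1\cdots dx_k .$$

Hence this law has joint intensities $1+\xi\rho_k$, where $\rho_k=E\eta(\Pi\cup\{x_1,\dots,x_k\})\in[-1,1]$. The function $\rho_1$ is constant by rotation invariance and has integral $E(\eta\,\#\Pi)=0$. Thus $\rho_1=0$.

*The process.* Let $L_n=\sum_{k=1}^n2^{2k-1}\le4^n$ and $D_n=[0,L_n]$. Divide $(L_{n-1},L_n]$ into $2^n$ cells of length $2^{n-1}$, indexed by $u\in\{0,1\}^n$. Give them the signs

$$\xi_u=(-1)^{z_0+\langle u,z\rangle},\qquad(z_0,z)\text{ uniform on }\{0,1\}^{n+1}.$$

These signs are centered and pairwise independent, and $\sum_u\xi_u=0$ unless $z=0$. Use independent signs for different $n$. Given all the signs, fill the cells independently with the laws above, and fill $(-\infty,0]$ with an independent unit Poisson process.

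A joint intensity of $X$ is the expectation of a product of factors $1+\xi\rho_k$, one for each occupied cell. It follows that $\lambda\equiv1$ and $g^{(k)}\le2^k$. Among at most five points, at most two cells contain more than one point, so pairwise independence gives $g^{(k)}\equiv1$ for $k\le5$. Also $Q_k\to2^{1-k}$, and $|D_n|h$ is of order $2^n$. All the stated conditions therefore hold.

*Failure of the limit.* Let $V$ be the centered total number of unordered pairs at distance at most $h$ within the $m$ replicates. Then $W_n=V/\sqrt{\operatorname{Var}V}$, and $\operatorname{Var}V\le Cm2^n$ by Lemma A.2.

Condition on the signs $\xi_{iu}$ of the cells in $(L_{n-1},L_n]$, for all replicates $i$. Because $\rho_1=0$, the expected number of pairs joining different cells does not depend on these signs. The conditional mean of $V$ is thus

$$V'=\omega_n\sum_{i=1}^m\sum_u\xi_{iu},\qquad\text{with}\qquad\operatorname{Var}V'=\omega_n^2\,m2^n\ge c\operatorname{Var}V .$$

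On the other hand, $P(V'\ne0)\le m2^{-n}\to0$.

If (3.2) held, the proof of (i) would give $W_n\xrightarrow{\mathcal D}N(0,1)$, and hence $(V-V')/\sqrt{\operatorname{Var}V}\xrightarrow{\mathcal D}N(0,1)$. But this variable has second moment $1-\operatorname{Var}V'/\operatorname{Var}V\le1-c$, which contradicts Fatou's lemma. □
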